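# A Short Proof for Maximum Rank Completion of Mixed Matrices

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Take a $V_r \times V_c$ matrix in which some entries have been left blank, and suppose that the blanks may be filled independently of one another. The *maximum rank matrix completion problem* asks for a way of filling them that makes the rank as large as possible.

Berdan's main result [1, Theorem 8.1] is that this problem can be solved deterministically in $O(n^4)$ arithmetic operations, where $n = |V_r| + |V_c|$. We give a short proof by induction on the number of rows. The proof works over every field, and any two distinct field elements are enough to fill the blanks.

Fix a field $F$ and a two-element set $S \subseteq F$, such as $\{0,1\}$. A matrix $Q$ is *mixed* if each entry is either an element of $F$ or an indeterminate, and no indeterminate occurs twice. Its rank is taken over the field of rational functions in the indeterminates. Substituting field elements cannot make a zero minor non-zero, so no completion has rank above $\operatorname{rank}(Q)$.

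An *evaluation* of $Q$ is obtained by giving each indeterminate a value in $S$. To *perturb* one of these entries is to switch it to the other element of $S$. Our aim is an evaluation $M$ with $\operatorname{rank}(M) = \operatorname{rank}(Q)$.

$$Q = \begin{pmatrix} x & 1 & 0 \\ 1 & 1 & 1 \\ 1 & 1 & y \end{pmatrix} \tag{1}$$

The matrix above shows where the difficulty lies. Its determinant is $(x-1)(y-1)$. The evaluation $x = y = 1$ has rank two, and the rank cannot be raised unless both entries are perturbed.

To handle this, we ask for more than an increase in rank. We ask that the row space keep all of its vectors and gain a unit vector. Write $\operatorname{row}(M)$ for the row space of $M$, and $e_j$ for the unit row vector belonging to column $j$.

**Theorem 1.1** *Let $M$ be an evaluation of a mixed matrix $Q$. Then either $\operatorname{rank}(M) = \operatorname{rank}(Q)$, or there are an evaluation $M'$ of $Q$ and a column $k$ such that*

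$$e_k \notin \operatorname{row}(M) \quad\text{and}\quad \operatorname{row}(M') = \operatorname{row}(M) + \langle e_k \rangle.$$

In this form the statement passes directly from a matrix to one with an extra row. We will see that one Gaussian elimination supplies all the linear algebra needed to find $M'$. As the rank can rise at most $n$ times, the bound $O(n^4)$ follows.

Geelen [3] solved the completion problem by perturbations, in $O(n^9)$ operations. Each of his steps raises the rank or enlarges the set of rows that depend on the other rows. Berdan [1] keeps this scheme. He chooses each new value by avoiding the roots of certain polynomials, maintains two reduced forms under rank-one updates, and certifies the final rank by the min-max formula of Hartfiel and Loewy [5]. The use of perturbations, and most of our terminology, come from [1,3].

A second approach reduces the problem to matroid intersection; see Murota [8]. Harvey, Karger and Murota [6] used it to obtain an $O(n^3 \log n)$ algorithm over any field. The usual proof for matroid intersection builds an exchange graph, shows that a shortest path in it gives a valid exchange, and derives a min-max certificate when there is no path. See [9, Chapter 41], and Hamada [4] for a recent treatment of the linear case.

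The closest direct argument is that of Ivanyos, Karpinski and Saxena [7, Lemma 2.1 and Theorem 2.4]. They give a polynomial-time algorithm over any field for the more general case in which each indeterminate has a rank-one coefficient matrix. They transform the current matrix into an idempotent, take a shortest product of rank-one maps that carries a kernel vector out of the image, and then construct a triangularizing basis.

Thus the running time and the freedom in the choice of field were already known. It is also a familiar feature of matroid augmentation that the span grows by one element, and our successive deletion of rows resembles the nested spans in Edmonds' partition algorithm [2]. The entries we perturb can be read as an augmenting path. What we contribute is the proof. With the growth of the row space as the induction hypothesis, it needs no exchange graph, shortest path, triangularity argument or min-max formula. It also needs no root counting or rank-one updates.

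Berdan gives companion algorithms for Tutte matrices and their submatrices, in which an indeterminate can occur twice. We do not treat those here. Theorem 1.1 is proved in Section 2, and the operations are counted in Section 3.

## 2 Increasing the Rank

Let $m_i$ denote row $i$ of $M$, and let $M - i$ denote $M$ with that row deleted. Row $i$ is *avoidable* if $m_i \in \operatorname{row}(M-i)$, and *unavoidable* otherwise.

**Proof of Theorem 1.1:** We use induction on the number of rows. Suppose first that $e_j \in \operatorname{row}(M)$ for every column $j$ containing an indeterminate. This includes the case of no rows. Each row of $Q$ differs from the corresponding row of $M$ by a combination of these vectors $e_j$. So, over the field of rational functions, it lies in the span of the rows of $M$. Hence $\operatorname{rank}(Q) = \operatorname{rank}(M)$.

Otherwise, choose any position $(i,j)$ of an indeterminate with $e_j \notin \operatorname{row}(M)$. We make one observation.

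> $(*)$ It is enough to find an evaluation $N$ of $Q - i$ with $\operatorname{row}(N) = \operatorname{row}(M)$.

Indeed, given such an $N$, put row $i$ back with entry $(i,j)$ perturbed. The new row is $m_i + \alpha e_j$ with $\alpha \neq 0$. Since $m_i \in \operatorname{row}(N)$, the row space becomes $\operatorname{row}(M) + \langle e_j \rangle$, as required.

If row $i$ is avoidable, then $(*)$ applies with $N = M - i$. So assume that $\operatorname{rank}(M-i) = \operatorname{rank}(M) - 1$, and apply the induction hypothesis to $M - i$. If $\operatorname{rank}(M-i) = \operatorname{rank}(Q-i)$, then

$$\operatorname{rank}(Q) \le \operatorname{rank}(Q-i) + 1 = \operatorname{rank}(M),$$

and we are done. Otherwise we obtain an evaluation $N$ of $Q - i$ and a column $k$ with

$$\operatorname{row}(N) = \operatorname{row}(M-i) + \langle e_k \rangle \quad\text{and}\quad \operatorname{rank}(N) = \operatorname{rank}(M).$$

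*Case I:* $e_k \notin \operatorname{row}(M)$. Adding the unchanged row $m_i$ to $N$ gives the row space $\operatorname{row}(M) + \langle e_k \rangle$.

*Case II:* $e_k \in \operatorname{row}(M)$. Then $\operatorname{row}(N) \subseteq \operatorname{row}(M)$. The two spaces have the same dimension, so they are equal and $(*)$ applies. ■

For an example, return to (1) with $x = y = 1$. Here $e_1 \notin \operatorname{row}(M)$, so we choose the position of $x$. Row 1 is unavoidable and is deleted. The two remaining rows are both $(1,1,1)$, and perturbing $y$ adds $e_3$ to their span. But $e_3$ already lies in $\operatorname{row}(M)$. We are therefore in Case II, and row 1 is put back with $x$ perturbed.

Although we do not need it, the proof also yields the certificate used in [1,5]. Suppose that $\operatorname{rank}(M) = \operatorname{rank}(Q)$. Then the induction deletes unavoidable rows until the first paragraph of the proof applies. Let $Y_r$ be the set of remaining rows, let $W$ be their span, and let $Y_c = \{j : e_j \notin W\}$. The submatrix $Q[Y_r,Y_c]$ contains no indeterminate, and the projection of $W$ onto the coordinates $Y_c$ has a kernel of dimension $|V_c \backslash Y_c|$. Therefore

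$$\operatorname{rank}(Q) = \dim W + |V_r \backslash Y_r| = \operatorname{rank}(Q[Y_r,Y_c]) + |V_c \backslash Y_c| + |V_r \backslash Y_r|.$$

## 3 An $O(n^4)$ Completion Algorithm

### 3.1 Finding the Avoidable Rows and the Unit Vectors

The proof asks only two kinds of question about a matrix $M$: whether a row is avoidable, and whether a unit vector lies in $\operatorname{row}(M)$. We keep the answers in a *table* for $M$. It lists the avoidable rows and, for each $j$ with $e_j \in \operatorname{row}(M)$, one expression of $e_j$ as a linear combination of the rows of $M$.

**Lemma 3.1** *Let $M$ be a matrix over $F$ with at most $n$ rows and at most $n$ columns.*

*i) A table for $M$ can be computed in $O(n^3)$ arithmetic operations.*

*ii) If row $i$ is unavoidable, then discarding the expressions in which $m_i$ has a non-zero coefficient turns a table for $M$ into a table for $M - i$.*

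**Proof:** By Gaussian elimination, find an invertible $P$ such that $PM$ is in reduced row echelon form. A unit vector lies in $\operatorname{row}(M)$ exactly when it is a row of $PM$, and the corresponding row of $P$ gives an expression for it. The rows of $P$ corresponding to zero rows of $PM$ span the linear dependencies among the rows of $M$. So a row of $M$ is avoidable exactly when it occurs in one of these dependencies. This proves *i)*.

For *ii)*, we have $m_i \notin \operatorname{row}(M-i)$. Hence a combination of the rows of $M$ lies in $\operatorname{row}(M-i)$ exactly when its coefficient on $m_i$ is zero. Thus we keep precisely the expressions of the unit vectors in $\operatorname{row}(M-i)$. For the same reason no dependency involves $m_i$, so $M$ and $M-i$ have the same avoidable rows. ■

### 3.2 The Algorithm and the Main Result

The procedure below is the proof of Theorem 1.1, step for step. It receives an evaluation and a table for it. It either reports that the rank is maximum, or changes $M$ in place into $M'$ and returns the column $k$. Every test refers to $M$ as it stood at the start of the call, and is answered from that call's table.

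**Improve$(M)$**

1. Look for a position $(i,j)$ of an indeterminate with $e_j \notin \operatorname{row}(M)$. If there is none, return "maximum".
2. If row $i$ is unavoidable, call Improve$(M-i)$ with the table given by Lemma 3.1 *ii)*. If the answer is "maximum", or is a column $k$ with $e_k \notin \operatorname{row}(M)$, return that answer.
3. Perturb entry $(i,j)$ and return $j$.

Each call takes $O(n^2)$ steps to scan the positions and copy the table. It makes at most one further call, on a matrix with one row fewer. The whole recursion therefore takes $O(n^3)$ steps.

Now start from any evaluation. In each round, compute a table by Lemma 3.1 *i)* and run Improve, stopping when the answer is "maximum". A round costs $O(n^3)$ operations. Every round but the last raises the rank by one, so there are at most $n+1$ rounds. Counting a test for zero as an arithmetic operation, we have proved Berdan's theorem in the following form.

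**Theorem 3.2** *Let $Q$ be a $V_r \times V_c$ mixed matrix over a field $F$, so that each indeterminate occurs only once, and let $n = |V_r| + |V_c|$. Given any two distinct elements of $F$, an evaluation that uses only these two values and has rank equal to $\operatorname{rank}(Q)$ can be found deterministically in $O(n^4)$ arithmetic operations. This evaluation is a maximum rank completion of $Q$.* ■
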